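\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\epol}{\pi^{\mathrm e}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\slo}{\underline{\sigma}}
\newcommand{\shi}{\overline{\sigma}}
\newcommand{\pto}{\xrightarrow{\mathrm p}}
\newcommand{\dto}{\xrightarrow{\mathrm d}}

\title{The Exact Cost of Asymptotic Normality in Off-Policy Evaluation:\\
Two-Ended Variance Spending and a Look-Ahead Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standardizing each score gives an asymptotically normal estimator for \emph{off-policy evaluation} (OPE) even when the bandit algorithm does not converge, but the resulting interval can be wide. If the conditional standard deviations range over a factor $\kappa$, its squared length can be $(\kappa+1)^2/(4\kappa)$ times that of inverse-variance weighting. We determine how much of this loss is unavoidable. For fixed $\kappa$, the optimal worst-case loss is exactly $\frac{\kappa+1}{2(\kappa-1)}\log\kappa$. An explicit estimator attains it and stays asymptotically normal when its regression and variance estimates are inconsistent. We also find the whole trade-off between this loss and the loss under a constant policy. Under vanishing exploration, where $\kappa\to\infty$, the answer changes: a loss $L_T$ is attainable if and only if $L_T/\log\log\kappa\to\infty$. It is attained by a correction that never lengthens the interval. Both lower bounds cover nonlinear and randomized estimators.
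\end{abstract}

\section{Introduction}
A contextual bandit algorithm revises its \emph{behavior policy} as rewards arrive, so the log that it leaves is a dependent sample. \emph{Off-policy evaluation} (OPE) uses this log to estimate the value $\theta_0$ of another policy. The usual report is an estimate $\hat\theta$ with a standard error $1/D$. It is justified when $D(\hat\theta-\theta_0)$ is asymptotically standard normal.

\citet[Theorem~4]{kato} obtains such a limit without convergence of the behavior policy. His FA3IPW estimator divides each augmented inverse probability weighted (AIPW) score by a consistent estimate of its conditional standard deviation $\sigma_t$. The CADR estimator of \citet{bibaut} has the same weights, estimates $\sigma_t$ by importance sampling, and allows exploration to vanish.

These weights are not efficient. If the $\sigma_t$ were fixed in advance, weights proportional to $1/\sigma_t^2$ would give $D^2=I:=\sum_t\sigma_t^{-2}$. We call $I/D^2$ the \emph{loss}. When the $\sigma_t$ range over a factor $\kappa$, the loss of FA3IPW and CADR can be about $\kappa/4$. \citet{hadad} observe that the efficient allocation of variance depends on future propensities, and they propose heuristic substitutes. In this study, we find the smallest loss that is compatible with asymptotic normality under every bandit algorithm.

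\paragraph{Contributions and Organization of this Paper:}
Sections~\ref{sec:setting} and~\ref{sec:review} give the setting and review FA3IPW. Section~\ref{sec:main} contains three contributions.

First, we construct a family of estimators that are asymptotically normal without evaluation data, without the behavior policy functions, and without any consistent nuisance estimator (Theorem~\ref{thm:normal}).

Second, under the hypotheses of \citet{kato}, this family lowers the worst-case loss
\[
\text{from}\quad\frac{(\kappa+1)^2}{4\kappa}\qquad\text{to}\qquad\frac{\kappa+1}{2(\kappa-1)}\log\kappa .
\]
No estimator does better. The family traces the exact frontier between worst-case and constant-policy loss, with the FA3IPW weights at one end (Theorems~\ref{thm:width} and~\ref{thm:lower}).

Third, when $\kappa\to\infty$, we show that the attainable losses are exactly those of larger order than $\log\log\kappa$ (Theorems~\ref{thm:ahead} and~\ref{thm:loglog}). In this regime, weights that stabilize the variance using only the past are no longer optimal: their loss is at least of order $\log\kappa$.

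\paragraph{Additional Related Work:}
Standardized scores were used by \citet{luedtke}. Spending a fixed variance budget is the idea behind the self-designing trials of \citet{fisher} and the stick-breaking weights of \citet{hadad}. Stopping at a fixed amount of observed information goes back to \citet{lai}. We use all three ideas. Our choice of weights equalizes a competitive ratio, in the spirit of one-way trading \citep{elyaniv}.

The closest efficiency result is \citet[Corollary~3.2]{ying}. For homoscedastic multi-armed bandits, they obtain normality with a loss of order $\log x\,(\log\log x)^{1+c}$, $c>0$. Here $x\to\infty$ is the ratio of the number of pulls to a preset lower bound, and it plays the role of $\kappa^2$. Their method tolerates much less exploration than ours, whereas our loss is exponentially smaller and has a matching lower bound. \citet{khamaru} study logarithmic losses in adaptive linear regression. \citet{shen} prove efficiency under a stability condition that we do not impose. \citet{saco} studies the unweighted self-normalized statistic (see Remark~\ref{rem:self}). Confidence sequences \citep{howard,waudby} attain iterated-logarithm widths, but they are conservative and give no normal limit. We borrow their peeling argument.

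\section{Problem Setting}
\label{sec:setting}

\subsection{Data Generating Process}
In period $t=1,\dots,T$, a covariate $X_t\sim p(x)$ is drawn independently of the history $\Omega_{t-1}$. An action $A_t\in\{1,\dots,K\}$ is drawn from $\pi_t(\cdot\mid X_t,\Omega_{t-1})$, and a reward $Y_t\sim p(y\mid A_t,X_t)$ is observed. The initial history $\Omega_0$ may contain independent auxiliary data and random seeds. A quantity indexed by $t$ is \emph{predictable} if it is determined by $\Omega_{t-1}$. The distributions, the algorithm, and all constants may depend on $T$ unless we say that they are fixed. Limits are taken as $T\to\infty$.

\subsection{Off-Policy Evaluation}
Let $\epol$ be an evaluation policy chosen in advance, with $\pi_t>0$ wherever $\epol>0$. Write $f^*(a,x)$ for the mean reward. The target is $\theta_0=\E[\sum_a\epol(a\mid X_t)f^*(a,X_t)]$. For any function $\hat f_{t-1}$ computed from $\Omega_{t-1}$, the AIPW score is
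\[
q_t=\frac{\epol(A_t\mid X_t)}{\pi_t(A_t\mid X_t,\Omega_{t-1})}\big\{Y_t-\hat f_{t-1}(A_t,X_t)\big\}+\sum_{a=1}^K\epol(a\mid X_t)\hat f_{t-1}(a,X_t).
\]
Then $z_t=q_t-\theta_0$ is a martingale difference sequence (MDS). Let $\sigma_t^2=\E[z_t^2\mid\Omega_{t-1}]$.

\begin{assumption}
\label{asm:bound}
There are known numbers $0<\slo<\shi\le M$ with $|q_t|\le M/2$ and $\slo\le\sigma_t\le\shi$ for all $t$. With $\kappa=\shi/\slo$ and $\delta=\kappa M/(\slo\sqrt T)$, we have $\delta^2\log T\to0$.
\end{assumption}

\begin{remark}[Overlap]
\citet{kato} assumes $\epol/\pi_t\le C_1$, $|Y_t|\le C_2$, and $|\hat f_t|\le C_2$. He also takes a known lower bound $\epsilon$ on $\sigma_t^{*2}$, the conditional variance of the score computed with $f^*$. The difference between the scores for $\hat f_{t-1}$ and $f^*$ is conditionally uncorrelated with the latter, so
\begin{equation}
\label{eq:star}
0\le\sigma_t^2-\sigma_t^{*2}\le C_1\sum_a\int(\hat f_{t-1}-f^*)^2(a,x)\,p(x)\,dx .
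\end{equation}
Assumption~\ref{asm:bound} therefore holds with $\slo^2=\epsilon$, $\shi^2=5C_1C_2^2$, and $M=6C_1C_2$. It continues to hold if $C_1$ grows with $C_1^3\log T=o(T)$. This permits exploration probabilities $t^{-c}$ for any $c<1/3$.
\end{remark}

\paragraph{Notations:}
We write $\alpha=1/\shi$, $\beta=1/\slo$, $\lambda=\frac12\log\kappa$, and $I=\sum_{t=1}^T\sigma_t^{-2}$. Thus $\coth\lambda=(\beta+\alpha)/(\beta-\alpha)$. Throughout, $g_t\in[\slo^2,\shi^2]$ is a predictable guess of $\sigma_t^2$. It need not be accurate unless we say so.

\section{OPE with Equal Variance Shares}
\label{sec:review}
FA3IPW averages the $q_t$ with weights $(Tg_t)^{-1/2}$, and its $D$ is the sum of these weights. When $g_t=\sigma_t^2$, each period contributes the share $1/T$ to the variance of $D(\hat\theta-\theta_0)$. Suppose that $1/\sigma_t=\beta$ in a fraction $\alpha/(\alpha+\beta)$ of the periods and $1/\sigma_t=\alpha$ in the others. This pattern arises when an algorithm explores the target actions at first and then nearly abandons them. Then
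\[
\frac{I}{D^2}=\frac{\alpha\beta}{\{2\alpha\beta/(\alpha+\beta)\}^2}=\frac{(\kappa+1)^2}{4\kappa}=\cosh^2\lambda .
\]

\begin{remark}[The Benchmark]
\label{rem:bench}
For deterministic $\sigma_t$, the least variance of a weighted average of the scores is $1/I$. This is the class considered in \citet[Section~4.5]{kato}. The minimizing weights are proportional to $1/\sigma_t^2$, rather than to $1/\sigma_t$ as stated there. Estimators outside this class can have variance below $1/I$ when the propensities vary across covariates or actions, and we do not claim to match them. In the model used for our lower bounds, $I$ is asymptotically the Fisher information of the whole log.
\end{remark}

\section{OPE with Optimal Variance Shares}
\label{sec:main}

\subsection{Strategy}
Write $s_t=g_t^{-1/2}\in[\alpha,\beta]$ and consider weights $w_t=u_ts_t$. If $g_t=\sigma_t^2$, period $t$ contributes the variance share $u_t^2$. The martingale central limit theorem (CLT) asks for predictable shares with $\sum_tu_t^2=1$, and a short interval asks for a large $\sum_tu_ts_t$. The difficulty is that $u_t$ must be chosen before $s_{t+1},s_{t+2},\dots$ are known.

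We lay out the variance budget in advance on $[0,1]$, with a nonincreasing density. Informative periods take their share from the left end, and uninformative periods take theirs from the right end. Whatever the algorithm does, the two ends meet in the last period.

\subsection{Two-Ended Variance Spending}
For a tuning parameter $\gamma\in[0,\lambda]$, define
\begin{equation}
\label{eq:rho}
\rho(\gamma)=(\lambda-\gamma+\sinh\gamma\cosh\gamma)\coth\lambda,\qquad
\rho_0(\gamma)=\frac{\rho(\gamma)}{\cosh^2\gamma}.
\end{equation}
As $\gamma$ runs from $0$ to $\lambda$, the function $\rho$ increases from $\lambda\coth\lambda$ to $\cosh^2\lambda$, and $\rho_0$ decreases from $\lambda\coth\lambda$ to $1$. For $y\in[0,1]$, let $r(y)=\{\alpha^2+(\beta^2-\alpha^2)y\}^{1/2}$, and let $r_\gamma(y)$ be $r(y)$ clipped to $[\alpha e^\gamma,\beta e^{-\gamma}]$. Put
\[
\varphi(y)=\frac{\alpha+\beta}{2\sqrt{\rho(\gamma)}\,r_\gamma(y)},\qquad
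\Gamma(y)=\beta\int_0^y\varphi+\alpha\int_y^1\varphi .
\]
Given $s_1,\dots,s_n\in[\alpha,\beta]$, set $b_t=(s_t^2-\alpha^2)/(\beta^2-\alpha^2)$. Start from $y_0^-=0$ and $y_0^+=1$, and define
\begin{equation}
\label{eq:u}
y_t^-=y_{t-1}^-+\frac{b_t}{n},\qquad y_t^+=y_{t-1}^+-\frac{1-b_t}{n},\qquad
u_t=\Big(\int_{y_{t-1}^-}^{y_t^-}\varphi^2+\int_{y_t^+}^{y_{t-1}^+}\varphi^2\Big)^{1/2}.
\end{equation}
The number $u_t$ depends only on $s_1,\dots,s_t$. The choice $\gamma=\lambda$ gives $\varphi\equiv1$ and equal shares.

\begin{lemma}
\label{lem:spend}
The function $\varphi$ is nonincreasing, $\int_0^1\varphi^2=1$, and $\varphi(0)\le\kappa\varphi(1)\le\kappa$. Moreover,
\begin{equation}
\label{eq:Gamma}
\Gamma=\frac{r_\gamma+r^2/r_\gamma}{2\sqrt{\rho(\gamma)}}\ge\frac{r}{\sqrt{\rho(\gamma)}},\qquad \Gamma(1)=\frac{\beta}{\sqrt{\rho_0(\gamma)}} .
\end{equation}
For all $s_1,\dots,s_n\in[\alpha,\beta]$, we have $0<u_t\le\kappa/\sqrt n$ and
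\[
\sum_{t=1}^nu_t^2=1,\qquad
\sum_{t=1}^nu_ts_t\ge\Big(\frac{\sum_{t=1}^ns_t^2}{\rho(\gamma)}\Big)^{1/2},\qquad
\sum_{t=1}^nu_t\ge\Big(\frac n{\rho_0(\gamma)}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho(\gamma)$. Changing variables to $r^2$ and splitting at the two clipping points,
\[
\int_0^1\varphi^2=\frac{\coth\lambda}{4\rho}\big\{(1-e^{-2\gamma})+4(\lambda-\gamma)+(e^{2\gamma}-1)\big\}=1 .
\]
Since $r_\gamma$ is nondecreasing, $\varphi$ is nonincreasing, and so $\varphi(1)\le1$. Also $\varphi(0)/\varphi(1)=\kappa e^{-2\gamma}\le\kappa$.

Let $\Psi=(r_\gamma+r^2/r_\gamma)/2$. On each of the three pieces, $\Psi'=(\beta^2-\alpha^2)/(2r_\gamma)=\sqrt\rho\,(\beta-\alpha)\varphi=\sqrt\rho\,\Gamma'$. Since $\Psi(0)=\alpha\cosh\gamma$ and $\Psi(1)=\beta\cosh\gamma$, integration gives $\int_0^1\varphi=\cosh\gamma/\sqrt\rho=\rho_0(\gamma)^{-1/2}$. Hence $\sqrt\rho\,\Gamma(0)=\Psi(0)$, and \eqref{eq:Gamma} follows.

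The intervals in \eqref{eq:u} partition $[0,1]$, because $y_n^-=y_n^+=:y$. The two intervals of each period have total length $1/n$. This gives $\sum_tu_t^2=1$ and the bounds on $u_t$. Cauchy--Schwarz on the union of these two intervals gives
\[
\beta\int_{y_{t-1}^-}^{y_t^-}\varphi+\alpha\int_{y_t^+}^{y_{t-1}^+}\varphi
\le u_t\Big(\frac{\beta^2b_t+\alpha^2(1-b_t)}{n}\Big)^{1/2}=\frac{u_ts_t}{\sqrt n}.
\]
Summing yields $\sum_tu_ts_t\ge\sqrt n\,\Gamma(y)$. Now use \eqref{eq:Gamma} and $nr(y)^2=\sum_ts_t^2$. The same argument with both coefficients equal to one gives $\sum_tu_t\ge\sqrt n\int_0^1\varphi$.
\end{proof}

\subsection{OPE with a Two-Ended Estimator: Case with Unknown Variance}
If $g_t\ne\sigma_t^2$, the variance actually spent differs from the plan. We therefore stop once the observed budget is used up, and we keep a short reserve of periods in case it is not. Let $m=\lceil M\sqrt T/\shi\rceil=\lceil\delta T/\kappa^2\rceil=o(T)$ and $n=T-m$. With $s_t=g_t^{-1/2}$ and $u_t$ from \eqref{eq:u}, put
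\begin{equation}
\label{eq:w}
w_t=u_ts_t\quad(t\le n),\qquad w_t=\frac{2}{\slo\sqrt m}\quad(n<t\le T).
\end{equation}
Let $\tilde\theta_0=0$, $\tilde\theta_t=t^{-1}\sum_{i\le t}q_i$, and $\hat S_t=\sum_{i\le t}w_i^2(q_i-\tilde\theta_{i-1})^2$. Let $\tau$ be the first $t$ with $\hat S_t\ge1$, or $T$ if there is none. The \emph{two-ended estimator} is
\begin{equation}
\label{eq:est}
D=\sum_{t=1}^\tau w_t,\qquad \hat\theta=\frac1D\sum_{t=1}^\tau w_tq_t .
\end{equation}

\subsection{Asymptotic Properties of the Two-Ended Estimator}

\begin{theorem}[Asymptotic Distribution]
\label{thm:normal}
Under Assumption~\ref{asm:bound}, for any $\gamma\in[0,\lambda]$ and any predictable $g_t\in[\slo^2,\shi^2]$, we have $D(\hat\theta-\theta_0)\dto\mathcal N(0,1)$.
\end{theorem}

The proof is in Appendix~\ref{app:normal}. Since a constant $g_t$ is allowed, validity requires only the logged propensities. The accuracy of $g_t$ affects the length of the interval.

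\begin{theorem}[Length of the Interval]
\label{thm:width}
Let Assumption~\ref{asm:bound} hold with $\slo,\shi,M,\gamma$ fixed, and suppose that
\begin{equation}
\label{eq:cons}
\frac1T\sum_{t=1}^T|g_t-\sigma_t^2|\pto0 .
\end{equation}
\begin{description}
\item[(i)] For every bandit algorithm, $I/D^2\le\rho(\gamma)+o_{\mathrm p}(1)$.
\item[(ii)] If $T^{-1}\sum_t|\sigma_t^2-\sigma^2|\pto0$ for some possibly random $\sigma\in[\slo,\shi]$, then $I/D^2\le\rho_0(\gamma)+o_{\mathrm p}(1)$.
\end{description}
In particular, $\gamma=0$ gives a loss of at most $\lambda\coth\lambda=\frac{\kappa+1}{2(\kappa-1)}\log\kappa$, up to $o_{\mathrm p}(1)$.
\end{theorem}

\begin{proof}
Here $w_t=O(T^{-1/2})$ uniformly in $t\le n$. Let $S_t=\sum_{i\le t}w_i^2z_i^2$. By \eqref{eq:pilot} in Appendix~\ref{app:normal} and the boundedness of $S_n$, we have $\max_{t\le n}|\hat S_t-S_t|\pto0$. Doob's inequality gives $\max_{t\le n}|S_t-\sum_{i\le t}w_i^2\sigma_i^2|\pto0$. Condition \eqref{eq:cons} gives $\sum_{i\le n}|w_i^2\sigma_i^2-u_i^2|\pto0$. Thus $\max_{t\le n}|\hat S_t-\sum_{i\le t}u_i^2|\pto0$.

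If $\tau<n$, then $\sum_{\tau<t\le n}u_t^2\le\hat S_\tau-\sum_{t\le\tau}u_t^2=o_{\mathrm p}(1)$. By Cauchy--Schwarz, the weights omitted by stopping sum to $o_{\mathrm p}(\sqrt T)$. The reserve weights sum to $O(T^{1/4})$. Therefore
\[
D=\sum_{t\le n}u_ts_t+o_{\mathrm p}(\sqrt T),\qquad \sum_{t\le n}s_t^2=I+o_{\mathrm p}(T),\qquad I\ge\alpha^2T,
\]
and Lemma~\ref{lem:spend} gives (i). In case (ii), $D=\sigma^{-1}\sum_{t\le n}u_t+o_{\mathrm p}(\sqrt T)$ and $I=T/\sigma^2+o_{\mathrm p}(T)$, so the last inequality of Lemma~\ref{lem:spend} applies.
\end{proof}

\begin{remark}[Comparison of Assumptions]
Theorem~4 of \citet{kato} assumes that $\hat f_t$ is pointwise consistent and that $g_t-\sigma_t^{*2}\pto0$. Place his evaluation data in $\Omega_0$ and clip $g_t$ to $[\slo^2,\shi^2]$. Then \eqref{eq:star} and bounded convergence give \eqref{eq:cons}. So Theorem~\ref{thm:width}(i) holds under his hypotheses.
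\end{remark}

\subsection{OPE with a Look-Ahead Correction: Case with Vanishing Exploration}
When $\kappa\to\infty$, it pays to add a vanishing multiple of the inverse-variance weights, normalized with the entire log. Let $(\hat\theta,D)$ be any estimator with $D\ge0$, such as FA3IPW, CADR, or \eqref{eq:est}. For a number $\eta>0$, define
\begin{equation}
\label{eq:ahead}
H^2=\sum_{t=1}^T\Big\{\frac1{g_t}+\frac{(q_t-\tilde\theta_{t-1})^2}{g_t^2}\Big\},\quad
D^+=D+\frac\eta H\sum_{t=1}^T\frac1{g_t},\quad
\hat\theta^+=\frac1{D^+}\Big(D\hat\theta+\frac\eta H\sum_{t=1}^T\frac{q_t}{g_t}\Big).
\end{equation}
Since $D^+>D$, the corrected interval is shorter on every sample.

\begin{theorem}[Look-Ahead Correction]
\label{thm:ahead}
Let Assumption~\ref{asm:bound} hold with $\kappa\to\infty$, and let $\eta^2\log\log\kappa\to0$.
\begin{description}
\item[(i)] If $D(\hat\theta-\theta_0)\dto\mathcal N(0,1)$, then $D^+(\hat\theta^+-\theta_0)\dto\mathcal N(0,1)$.
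\item[(ii)] If $I$ and $\sum_t\sigma_t^2/g_t^2$ are both $O_{\mathrm p}(\sum_t1/g_t)$, then $I/(D^+)^2=O_{\mathrm p}(\eta^{-2})$.
\end{description}
\end{theorem}

The proof is in Appendix~\ref{app:ahead}. The condition in (ii) holds whenever $g_t$ is correct up to a constant factor. If $\kappa$ is a power of $T$, the worst-case loss falls from a power of $T$ to any prescribed order above $\log\log T$.

\subsection{Efficiency of the Proposed Estimators}
Neither result can be improved, even in the following \emph{Bernoulli model}. There are two actions and no covariates, and $\epol$ always takes action $1$. This action pays $\pm1$ with mean $\theta$, and the other pays $0$. In each period, the algorithm predictably chooses the probability $\pi_t$ of action $1$ from two values $0<p_-<p_+<1$.

With $\hat f_t\equiv0$ we have $\sigma_t^2=1/\pi_t-\theta^2$. Thus $I\sim\sum_t\pi_t$ as $\theta\to0$, and $\sum_t\pi_t$ is the conditional Fisher information at $0$. In this model we put $\alpha=\sqrt{p_-}$, $\beta=\sqrt{p_+}$, and $\kappa=\beta/\alpha$.

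\begin{definition}
A \emph{rule} $(\hat\theta,D)$, with $D\ge0$, is any measurable function of $(\pi_t,A_t,Y_t)_{t\le T}$ and an independent random seed. It may depend on $T$ and $p_\pm$. It is \emph{always normal} if $D(\hat\theta-\theta_T)\dto\mathcal N(0,1)$ under every sequence of means $\theta_T\to0$ and every sequence of algorithms. It has \emph{loss at most} $L_T$ if $\Prob(L_TD^2\ge\sum_t\pi_t)\to1$ under all such sequences. \emph{Stationary loss} is defined in the same way, using only the two constant policies.
\end{definition}

Like FA3IPW, a rule sees the policies that were used, but not what the algorithm would have done after other histories.

\begin{theorem}[Exact Frontier for Fixed Overlap]
\label{thm:lower}
Fix $p_\pm$ and $\gamma\in[0,\lambda]$. An always normal rule with loss at most $L$ and stationary loss at most $L_0$ exists if $L>\rho(\gamma)$ and $L_0>\rho_0(\gamma)$. No such rule exists if $L<\rho(\gamma)$ and $L_0<\rho_0(\gamma)$. In particular, the infimum of the attainable losses is $\lambda\coth\lambda$.
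\end{theorem}

\begin{theorem}[Exact Threshold for Vanishing Overlap]
\label{thm:loglog}
Fix $p_+$, and let $p_-\to0$ with $\log T=o(Tp_-^3)$. An always normal rule with loss at most $L_T$ exists if and only if $L_T/\log\log\kappa\to\infty$.
\end{theorem}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:loglog}. The two theorems are compatible because the correction requires $\eta\to0$, so it gains nothing for fixed $\kappa$.

\begin{remark}[Why the Correction Looks Ahead]
In the Bernoulli model with $\theta=0$, consider any predictable weights computed from the log with $\sum_tw_t^2\sigma_t^2\le1$, as in stick-breaking. Apply Lemma~\ref{lem:game} of Appendix~\ref{app:lower} with $k=T$, $\gamma=0$, and $u_t=\E[w_t\sigma_t]$. It gives a deterministic sequence of policies on which
\[
\E\Big[\sum_tw_t\Big]\le\Big(\frac{I}{(1-\kappa^2/T)\,\lambda\coth\lambda}\Big)^{1/2}.
\]
In the setting of Theorem~\ref{thm:loglog}, such weights therefore lose at least $(\frac12-o(1))\log\kappa$.
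\end{remark}

\section{Main Algorithm: Two-Ended Estimation}
The procedure makes one pass through the log.
\begin{enumerate}
\item Before seeing the data, choose $\slo$, $\shi$, $M$, and $\gamma$.
\item In period $t$, compute $\hat f_{t-1}$ and $g_t$ from $\Omega_{t-1}$. Obtain $w_t$ from \eqref{eq:u} and \eqref{eq:w}, and update $\hat S_t$.
\item At time $\tau$, compute \eqref{eq:est}. Under vanishing exploration, read the remaining periods and apply \eqref{eq:ahead}.
\item Report $\hat\theta\pm z/D$, or $\hat\theta^+\pm z/D^+$, where $z$ is the required normal quantile.
\end{enumerate}

\section{Numerical Comparison}
Table~\ref{tbl} evaluates the formulas \eqref{eq:rho}; no simulation is involved. At $\kappa=100$, accepting $6\%$ more variance under a constant policy divides the worst-case variance by four. The minimax choice divides it by almost eleven.

\begin{table}[h]
\centering
\caption{Worst-case loss $\rho(\gamma)$, with stationary loss $\rho_0(\gamma)$ in parentheses.}
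\label{tbl}
\medskip
\begin{tabular}{lcccc}
\toprule
&$\kappa=3$&$\kappa=10$&$\kappa=30$&$\kappa=100$\\
\midrule
$\gamma=\lambda$ (FA3IPW weights)&1.33 (1.00)&3.03 (1.00)&8.01 (1.00)&25.5 (1.00)\\
$\gamma=2\lambda/3$&1.17 (1.02)&1.82 (1.06)&3.16 (1.07)&6.27 (1.06)\\
$\gamma=0$ (minimax)&1.10 (1.10)&1.41 (1.41)&1.82 (1.82)&2.35 (2.35)\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We determined the cost of asymptotic normality under an unknown bandit algorithm, relative to inverse-variance weighting. It is $\lambda\coth\lambda$ for fixed overlap, and any order above $\log\log\kappa$ for vanishing overlap. The results are asymptotic. In particular, the look-ahead correction moves the normal statistic by $O_{\mathrm p}(\eta\sqrt{\log\log\kappa})$, which vanishes slowly near the threshold. The exact cost relative to the stronger benchmarks mentioned in Remark~\ref{rem:bench} is not settled here.

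\appendix

\section{Preliminaries}

\begin{proposition}[CLT for an MDS, \citealp{mcleish}]
\label{prp:clt}
Let $(x_{T,t})_{t\le T}$ be an MDS for each $T$, with $|x_{T,t}|\le\epsilon_T$ for constants $\epsilon_T\to0$. If $\sum_tx_{T,t}^2\pto1$, then $\sum_tx_{T,t}\dto\mathcal N(0,1)$.
\end{proposition}

\begin{proposition}[Le Cam's lemmas, \citealp{vdv}, Chapter~6]
\label{prp:lecam}
Suppose that $(U_T,dQ_T/dP_T)\dto(U,\Lambda)$ under $P_T$, with $\Lambda>0$ and $\E\Lambda=1$. Then $P_T$ and $Q_T$ are mutually contiguous, and $\E_{Q_T}\psi(U_T)\to\E[\psi(U)\Lambda]$ for every bounded continuous $\psi$.
\end{proposition}

\begin{proposition}[Ville's inequality]
\label{prp:ville}
A nonnegative supermartingale that starts at $1$ ever reaches $x>0$ with probability at most $1/x$.
\end{proposition}

\section{Proof of Theorem~\ref{thm:normal}}
\label{app:normal}
Let $S_t=\sum_{i\le t}w_i^2z_i^2$ and $e_t=\tilde\theta_{t-1}-\theta_0$. Both $|z_t|$ and $|q_t-\tilde\theta_{t-1}|$ are at most $M$.

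\subsection*{Step 1: The increments are small}
For $t\le n$, Lemma~\ref{lem:spend} gives $Mw_t\le\kappa M/(\slo\sqrt n)=O(\delta)$. The choice of $m$ gives $m\slo^2/M^2\ge1/\delta$, so $M^2w_t^2\le4\delta$ for $t>n$.

\subsection*{Step 2: The centering error is negligible}
We have $e_1^2\le M^2$ and $\E e_t^2\le\shi^2/(t-1)$ for $t\ge2$. Hence
\begin{equation}
\label{eq:e}
\E\sum_{t=1}^Te_t^2=O(M^2\log T).
\end{equation}
It follows that $\E\sum_{t\le n}w_t^2e_t^2=O(\delta^2\log T)$. Also $\E\sum_{t>n}w_t^2e_t^2\le4\kappa^2/n=O(\delta^2)$. By the Euclidean triangle inequality,
\begin{equation}
\label{eq:pilot}
\max_{t\le T}\big|\hat S_t^{1/2}-S_t^{1/2}\big|\le\Big(\sum_{t=1}^Tw_t^2e_t^2\Big)^{1/2}\pto0 .
\end{equation}

\subsection*{Step 3: The budget is used up}
Since $e^{-x}\le1-x/2$ on $[0,1]$, successive conditioning gives $\E\exp(-\sum_{t>n}z_t^2/M^2)\le\exp\{-m\slo^2/(2M^2)\}$. By Markov's inequality,
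\[
\Prob(S_T\le4/3)\le\Prob\Big(\sum_{t>n}z_t^2\le\frac{m\slo^2}3\Big)\le\exp\Big(-\frac{m\slo^2}{6M^2}\Big)\le e^{-1/(6\delta)}\to0 .
\]
By \eqref{eq:pilot}, $\Prob(\hat S_T\ge1)\to1$. On this event, Step~1 gives $1\le\hat S_\tau\le1+O(\delta)$. Using \eqref{eq:pilot} again, $S_\tau\pto1$.

\subsection*{Conclusion}
The weights $w_t\one[t\le\tau]$ are predictable, and $D(\hat\theta-\theta_0)=\sum_tw_t\one[t\le\tau]z_t$. Steps~1 and~3 verify the conditions of Proposition~\ref{prp:clt}. \qed

\section{Proof of Theorem~\ref{thm:ahead}}
\label{app:ahead}
Put $\ell=\log\log\kappa$ and $B=\sqrt T/\shi$, and let
\[
\hat I=\sum_t\frac1{g_t},\qquad N=\sum_t\frac{z_t}{g_t},\qquad V=\sum_t\frac{z_t^2}{g_t^2},\qquad H_0^2=\hat I+V .
\]
Then $H_0^2\ge\hat I\ge B^2$ and $|z_t/g_t|\le M/\slo^2=\delta B$. The triangle inequality and \eqref{eq:e} give $|H-H_0|=O_{\mathrm p}(\delta B\sqrt{\log T})$, so $H/H_0\pto1$.

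\paragraph{Proof of (i):}
We have $\E H_0^2\le(\kappa^2+\kappa^4)B^2$, so $H_0\in[B,\kappa^3B]$ with probability tending to one. Let $B_j=2^jB$ for $0\le j\le\lceil3\log_2\kappa\rceil$. Since $\kappa^2\le\delta\sqrt T$, for large $T$ we have $\ell\le\log T$ and hence $\delta\sqrt\ell\le1/2$.

The inequality $e^{x-x^2}\le1+x$ holds for $|x|\le1/2$. It shows that $\E\exp(cN-c^2V)\le1$ for each $c=\pm\sqrt\ell/B_j$. By a union bound, $cN-c^2V\le2\ell$ for all these $c$, except with probability $O(e^{-2\ell}\log\kappa)\to0$. Choosing $j$ with $B_j\le H_0\le2B_j$, we get
\[
|N|\le\frac{B_j}{\sqrt\ell}\,(2\ell+4\ell)\le6\sqrt\ell\,H_0 .
\]
Thus $D^+(\hat\theta^+-\theta_0)-D(\hat\theta-\theta_0)=\eta N/H=O_{\mathrm p}(\eta\sqrt\ell)\pto0$.

\paragraph{Proof of (ii):}
Since $e^x\le1+2x$ on $[0,1]$, we have $\E\exp\{(V-2\sum_t\sigma_t^2/g_t^2)/(\delta B)^2\}\le1$. Hence $V\le2\sum_t\sigma_t^2/g_t^2+O_{\mathrm p}(\delta^2B^2)$, and $H^2=O_{\mathrm p}(\hat I)$. Because $D^+\ge\eta\hat I/H$, we conclude that $I/(D^+)^2\le\eta^{-2}IH^2/\hat I^2=O_{\mathrm p}(\eta^{-2})$. \qed

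\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
For existence, apply Theorems~\ref{thm:normal} and~\ref{thm:width} with $\hat f_t\equiv0$, $g_t=1/\pi_t$, $M=2/p_-$, $\shi^2=1/p_-$, and $\slo^2$ slightly below $1/p_+$. The bounds \eqref{eq:rho} are continuous in $\lambda$, so the claim follows.

For impossibility, split the periods into $k$ consecutive blocks whose lengths differ by at most one. A \emph{schedule} $s\in\{\alpha,\beta\}^k$ is the algorithm that uses $\pi_t=s_j^2$ throughout block $j$. Let $y(s)$ be the fraction of its entries equal to $\beta$, so that $k^{-1}\sum_js_j^2=r(y(s))^2$. Call real functions $u_1(s),\dots,u_k(s)$ an \emph{allocation} if $u_j$ depends only on $s_1,\dots,s_j$ and $\sum_ju_j(s)^2\le1$ for every $s$.

\subsection*{Step 1: Every always normal rule is bounded by an allocation}
The next argument combines a Cram\'er--Rao calculation with a converse use of the conditional error principle of adaptive trials \citep{muller}.

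\begin{lemma}
\label{lem:reduce}
Fix $k$ and an always normal rule. There are an allocation $u$ and a subsequence with the following property. Under $\theta=0$ and each schedule $s$, the variable $D/\sqrt T$ converges in law along the subsequence to some $d$ with $\E^sd\le k^{-1/2}\sum_ju_j(s)s_j$.
\end{lemma}

\begin{proof}
Let $\zeta_t=\one[A_t=1]Y_t$. The likelihood ratio of $\theta$ to $0$ is $\prod_t(1+\theta\zeta_t)$. Under $\theta=0$ and schedule $s$, the variables $\xi_{T,j}=(k/T)^{1/2}s_j^{-1}\sum_{t\in\text{block }j}\zeta_t$ converge jointly to independent standard normals $\xi_j$. By Taylor expansion, the likelihood ratio of $h/\sqrt T$ to $0$ converges jointly with them to
\[
\Lambda_h=\exp\{h\Delta-h^2r(y(s))^2/2\},\qquad \Delta=k^{-1/2}\sum_js_j\xi_j .
\]

Put $Z_T=D\hat\theta$ and $d_T=D/\sqrt T$. Under $\theta=h/\sqrt T$, we have $Z_T-hd_T\dto\mathcal N(0,1)$. Taking $h=0$ and $h=1$ and using contiguity shows that $(Z_T,d_T)$ is tight under $\theta=0$. Choose a subsequence along which $(Z_T,d_T,\xi_T)\dto(Z,d,\xi)$ for all $2^k$ schedules. Define $u_j(s)=\E^s[Z\xi_j]$. Bessel's inequality gives $\sum_ju_j(s)^2\le\E^sZ^2=1$.

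By Proposition~\ref{prp:lecam}, $Z-hd$ is standard normal under the law tilted by $\Lambda_h$. In particular it has mean zero. As $Z\Lambda_h$ is integrable and $\E^sZ=0$,
\[
\E^s[d\,\Lambda_h]=\E^s[Z(\Lambda_h-1)/h]\qquad(h>0).
\]
As $h\downarrow0$, $(\Lambda_h-1)/h\to\Delta$ in $L^2$. Fatou's lemma gives $\E^sd\le\E^s[Z\Delta]=k^{-1/2}\sum_ju_j(s)s_j$.

It remains to show that $u_j(s)=u_j(s')$ when $s$ and $s'$ agree in their first $j$ entries. Fix $x\in\mathbb R$. Consider the algorithm that follows these common entries and then continues with $s$ if $\xi_{T,j}>x$, and with $s'$ otherwise. Let $\psi$ be bounded and continuous. At $\theta=0$, the expectation of $\psi(Z_T)$ under this algorithm minus its expectation under $s'$ is
\[
\E^s\big[\psi(Z_T)\one[\xi_{T,j}>x]\big]-\E^{s'}\big[\psi(Z_T)\one[\xi_{T,j}>x]\big].
\]
This tends to zero, because $Z_T$ is asymptotically standard normal under both algorithms. Since $\psi$ and $x$ are arbitrary, $(Z,\xi_j)$ has the same law under $s$ and $s'$.
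\end{proof}

\subsection*{Step 2: No allocation beats two-ended spending}

\begin{lemma}
\label{lem:game}
Let $k>\kappa^2$ and $\gamma\in[0,\lambda]$. For every allocation $u$ there is a schedule $s$ with
\[
k^{-1/2}\sum_ju_j(s)s_j\le(1-\kappa^2/k)^{-1/2}\,\Gamma(y(s)),
\]
such that either $s\equiv\beta$ or $y(s)$ is within $1/k$ of the set $\{y:r_\gamma(y)=r(y)\}$.
\end{lemma}

\begin{proof}
Let $v_i=\sqrt k\int_{(i-1)/k}^{i/k}\varphi$. By Lemma~\ref{lem:spend}, $v_1\ge\dots\ge v_k>0$ and $v_1/\beta\le v_k/\alpha$. The number $1-\|v\|^2$ is the squared $L^2$ distance from $\varphi$ to its averages on the $k$ cells. By monotonicity, it is at most $(\varphi(0)-\varphi(1))^2/k\le\kappa^2/k$.

Put $u_j^*(s)=v_i$ if $s_j$ is the $i$th entry of $s$ equal to $\beta$. Put $u_j^*(s)=v_{k+1-i}$ if $s_j$ is the $i$th entry equal to $\alpha$. Then $u^*(s)$ is a permutation of $v$, and $\sum_ju_j^*s_j=\sqrt k\,\Gamma(y(s))$.

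We construct a law $Q$ on schedules under which $W_j=u_j^*/s_j$ is a martingale. Take $s_1=\beta$. Given $s_1,\dots,s_j$, let $W'$ be the value of $W_{j+1}$ if $s_{j+1}=s_j$, and let $W''$ be its value if the schedule switches. Then
\begin{align*}
W'\le W_j\le v_1/\beta\le v_k/\alpha\le W''&\qquad\text{if }s_j=\beta,\\
W''\le v_1/\beta\le v_k/\alpha\le W_j\le W'&\qquad\text{if }s_j=\alpha .
\end{align*}
So some switching probability makes the conditional mean of $W_{j+1}$ equal to $W_j$. We take this probability to be zero whenever $W'=W_j$.

Since $u_js_j$ depends only on $s_1,\dots,s_j$, the martingale property and Cauchy--Schwarz give
\[
\E_Q\Big[W_k\sum_ju_js_j\Big]=\E_Q\sum_ju_ju_j^*\le\|v\|,\qquad
\E_Q\Big[W_k\sum_ju_j^*s_j\Big]=\|v\|^2 .
\]
As $W_k>0$, some $s$ with $Q(s)>0$ satisfies $\sum_ju_js_j\le\|v\|^{-1}\sum_ju_j^*s_j$. This is the required inequality.

Suppose that this $s$ is not constant, and let $i=ky(s)$. Just before its last switch, all entries of one kind have been used. At that time $(W_j,W')$ equals $(v_i,v_{i+1})/\beta$ or $(v_{i+1},v_i)/\alpha$. The switch has positive probability, so $v_i\ne v_{i+1}$. Hence $r_\gamma$ is not constant on $[y(s)-1/k,\,y(s)+1/k]$, and this interval meets $\{r_\gamma=r\}$.
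\end{proof}

\subsection*{Conclusion}
Let an always normal rule have loss at most $L$ and stationary loss at most $L_0$. In Lemma~\ref{lem:reduce}, we then have $d\ge r(y(s))/\sqrt L$ almost surely for every $s$, and $d\ge\beta/\sqrt{L_0}$ for $s\equiv\beta$. By Lemma~\ref{lem:game} and \eqref{eq:Gamma}, for each $k>\kappa^2$ either
\[
L_0\ge(1-\kappa^2/k)\,\rho_0(\gamma)\qquad\text{or}\qquad L\ge(1-\kappa^2/k)\,r(y)^2/\Gamma(y)^2
\]
for some $y$ within $1/k$ of $\{r_\gamma=r\}$. The function $r^2/\Gamma^2$ is continuous on $[0,1]$ and equals $\rho(\gamma)$ on that set. Letting $k\to\infty$ gives $L_0\ge\rho_0(\gamma)$ or $L\ge\rho(\gamma)$. For the last claim of the theorem, take $\gamma=0$ and $L_0=L$. \qed

\begin{remark}[Self-Normalization Alone]
\label{rem:self}
Take the unweighted mean of the scores with $\hat f_t\equiv0$, studentized by its sample variance. For $k=2$, its limit is $Z=(\xi_1/s_1+\xi_2/s_2)/(s_1^{-2}+s_2^{-2})^{1/2}$. Here $\E^s[Z\xi_1]$ depends on $s_2$. By the proof of Lemma~\ref{lem:reduce}, this rule is not always normal.
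\end{remark}

\section{Proof of Theorem~\ref{thm:loglog}}
\label{app:loglog}
Let $\ell=\log\log\kappa$. Suppose first that $L_T/\ell\to\infty$. Take $\hat f_t\equiv0$, $g_t=1/\pi_t$, $M=2/p_-$, $\shi^2=1/p_-$, and $\slo^2=1/(2p_+)$. Then $\shi/\slo=\sqrt2\,\kappa$ and $\delta^2=O(1/(Tp_-^3))$, so Assumption~\ref{asm:bound} holds for large $T$. Also $\sigma_t^2/g_t\to1$ uniformly in $t$. Apply Theorems~\ref{thm:normal} and~\ref{thm:ahead} with $\eta=(L_T\ell)^{-1/4}$. Since $\eta^2\ell\to0$ and $\eta^{-2}=o(L_T)$, the corrected rule has the required properties.

Conversely, suppose that an always normal rule has loss at most $L_T$, and that $L_T\le C\ell$ along a subsequence. We work along this subsequence. As in the iterated-logarithm theory of sequential tests \citep{farrell,robbins}, we use alternatives on many scales.

\subsection*{Step 1: Construction of an algorithm}
Fix $\varepsilon\in(0,1)$. Define
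\[
J=\lfloor\sqrt{\log\kappa}\rfloor,\qquad n_j=\lfloor T/\kappa\rfloor J^j\quad(0\le j\le J),\qquad
\theta_j=\Big(\frac{4\log J}{n_jp_+}\Big)^{1/2}\quad(1\le j\le J).
\]
For large $T$ we have $Tp_-\ge1$, and hence $T/\kappa\ge\kappa$. Also $J^J\le e^{J^2}\le\kappa$, so $n_J\le T$. Moreover,
\begin{equation}
\label{eq:small}
\max_{1\le j\le J}\theta_j^2(n_{j-1}p_++Tp_-)=O(J^{-1}\log J)\to0 .
\end{equation}
In particular, $\max_j\theta_j\to0$. The hypotheses on the rule hold along every choice $j=j_T$, so they hold uniformly in $j$. All error terms below are uniform in $j$ as well.

Block $j$ consists of the periods $n_{j-1}<t\le n_j$. The algorithm starts with $\pi_t=p_+$. In block $j$ it monitors $\prod_{n_{j-1}<i\le t}(1+\theta_j\zeta_i)$, where $\zeta_i=\one[A_i=1]Y_i$. As soon as this product reaches $\varepsilon J+j$, it switches to $p_-$ for all remaining periods. Let $\iota$ be the block in which this happens, with $\iota=\infty$ if it never does.

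Write $P_0$ and $P_j$ for the laws of the data under the means $0$ and $\theta_j$. Define a measure $Q_j$ by
\[
dQ_j/dP_0=\one[\iota<j]+(\varepsilon J+j)\one[\iota=j].
\]
Proposition~\ref{prp:ville} gives $P_0(\iota=j\mid\iota\ge j)\le1/(\varepsilon J+j)$. Hence $Q_j$ has mass at most one, and a telescoping product gives
\begin{equation}
\label{eq:survive}
P_0(\iota\ge j)\ge\frac{\varepsilon J}{\varepsilon J+j-1}.
\end{equation}
On $\{\iota=i\}$, the densities of $Q_1,\dots,Q_J$ add up to $(J-i)+(\varepsilon J+i)$. Therefore
\begin{equation}
\label{eq:mix}
\frac1J\sum_{j=1}^JQ_j=(1+\varepsilon)\,P_0(\,\cdot\,\cap\{\iota<\infty\}).
\end{equation}

\subsection*{Step 2: $P_j$ is close to $Q_j$}
Under $P_j$, the variable $\log(1+\theta_j\zeta_t)$ has conditional mean $(\frac12+o(1))\pi_t\theta_j^2$ and conditional variance $O(\pi_t\theta_j^2)$. Given $\iota\ge j$, the logarithm of the monitored product is a random walk until the switch. By Kolmogorov's inequality, the unstopped walk after $i$ steps equals $2(i/n_j)\log J+o_{\mathrm p}(\log J)$, uniformly in $i\le n_j$.

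The threshold for this walk is $\log(\varepsilon J+j)=(1+o(1))\log J$, and the block has $(1-o(1))n_j$ periods. So the switch occurs after $(\frac12+o_{\mathrm p}(1))n_j$ steps. Since $\theta_j^2n_jp_+/4=\log J$,
\begin{equation}
\label{eq:info}
P_j(\iota>j)\to0,\qquad P_j\Big(\iota\ge j,\ \theta_j^2\sum_t\pi_t<\log J\Big)\to0 .
\end{equation}

We have $dP_j/dP_0=\prod_t(1+\theta_j\zeta_t)$. Consider the factors with $t\le n_{j-1}$ or $\pi_t=p_-$. These periods form a predictable set whose propensities sum to at most $n_{j-1}p_++Tp_-$. By \eqref{eq:small} and the moment bounds above, the product of these factors tends to one in $P_j$-probability.

On $\{\iota<j\}$ there are no other factors. On $\{\iota=j\}$, the product of the other factors lies between $\varepsilon J+j$ and $(1+\theta_j)(\varepsilon J+j)$. Thus $F_j=dQ_j/dP_j\to1$ in $P_j$-probability. Since $\E_jF_j\le1$, we obtain
\begin{equation}
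\label{eq:tv}
\int|dQ_j-dP_j|=\E_j|F_j-1|\le2\E_j(1-F_j)_+\to0 .
\end{equation}

\subsection*{Step 3: Two incompatible bounds}
Let $R=1+\sqrt{2\log(1/\varepsilon)}$, and let $\psi(x)$ be $x$ clipped to $[-R,R]$. Put $Z=D\hat\theta$ and $Z_j=Z-\theta_jD$. Normality gives
\[
\E_0\psi(Z)\to0,\qquad\E_j\psi(Z_j)\to0,\qquad P_j(|Z_j|>R-1)\le2\varepsilon+o(1).
\]
By \eqref{eq:tv}, the measure in \eqref{eq:mix} has mass tending to one, so $(1+\varepsilon)P_0(\iota=\infty)\to\varepsilon$. Consequently,
\begin{equation}
\label{eq:up}
\frac1J\sum_j\E_j\psi(Z)=(1+\varepsilon)\big\{\E_0\psi(Z)-\E_0\big[\psi(Z)\one[\iota=\infty]\big]\big\}+o(1)\le R\varepsilon+o(1).
\end{equation}

For a bound in the other direction, let $c=\min\{1,(3C)^{-1/2}\}$, which does not depend on $\varepsilon$. We have $\log J\sim\ell/2$. So \eqref{eq:info} and the assumed loss give $P_j(\iota\ge j,\ \theta_jD<c)\to0$. The difference $\psi(Z)-\psi(Z_j)$ is always nonnegative, and it is at least $c$ when $\theta_jD\ge c$ and $|Z_j|\le R-1$. Hence
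\[
\E_j\psi(Z)\ge c\,\{P_j(\iota\ge j)-2\varepsilon\}-o(1).
\]
Applying \eqref{eq:tv} to the event $\{\iota<j\}$ gives $P_j(\iota\ge j)=P_0(\iota\ge j)+o(1)$. The average over $j$ of the bound \eqref{eq:survive} is at least $\varepsilon\log(1/\varepsilon)$. Therefore
\begin{equation}
\label{eq:down}
\frac1J\sum_j\E_j\psi(Z)\ge c\,\varepsilon\{\log(1/\varepsilon)-2\}-o(1).
\end{equation}

\subsection*{Conclusion}
Bounds \eqref{eq:up} and \eqref{eq:down} imply $c\{\log(1/\varepsilon)-2\}\le1+\sqrt{2\log(1/\varepsilon)}$ for every $\varepsilon\in(0,1)$. This is false for small $\varepsilon$. Hence $L_T/\log\log\kappa\to\infty$. \qed

\end{document}
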